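# One Jensen Inequality for Diffusion-Based Proximal Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

This work gives a short proof of the main convergence bound of Takagi and Nitanda (2026), which concerns a proximal sampler whose backward step is a discretized diffusion with estimated scores. The existing analysis differentiates the KL divergence along a Fokker–Planck equation and controls the error through Talagrand's inequality. We instead compare each Euler step with a Gaussian step in the opposite direction. A single application of Jensen's inequality then supplies both the contraction and the moment bound needed for the error.

We keep the original assumptions and contraction rate, and we place no restriction on the step size. Our error term carries an absolute factor of at most $13/2$. The original statement prints the factor $1$, which its proof does not justify. A supplementary argument recovers the factor $1$ for fine discretizations.

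## 1 Introduction

Many computations in Bayesian inference and generative modeling come down to drawing samples from a density $\pi^X\propto e^{-f}$. The *proximal sampler* (Lee et al., 2021) does so by alternately adding and removing Gaussian noise. Chen et al. (2022) identified these operations with a forward and a backward heat flow, and proved exponential convergence under a log-Sobolev inequality.

Takagi and Nitanda (2026), hereafter TN, simulate the backward flow by Euler steps, with scores estimated from values of $f$. Their main result, Proposition 1 in their paper, states that this approximation nearly retains the ideal rate, up to additive errors from discretization and score estimation.

Their proof uses the interpolation method of Vempala and Wibisono (2019). It averages a conditional Fokker–Planck equation, differentiates the KL divergence, and integrates by parts under an assumption of decay at infinity. It then bounds a moment of the score by a transport inequality and solves a differential inequality on every substep. The algorithm, however, consists only of Gaussian steps. We therefore ask: *can its convergence be read directly from the Gaussian transition density?*

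### 1.1 Contributions

The key idea is to guess the starting point of an Euler step from its endpoint. Every Gaussian guess yields an upper bound on the KL divergence after the step (Lemma 3). We use this bound as follows.

- Shifting the guess along the relative score gives the contraction. No evolution equation for the law of the algorithm is needed, and hence no decay assumption.
- The unshifted guess gives the moment bound on the score. This removes Talagrand's inequality and the Otto–Villani theorem behind it.
- The bound allows an arbitrary random drift, so one argument covers exact and estimated scores.

## 2 Preliminaries

### 2.1 Definitions

We identify measures with their densities. The KL divergence and the relative Fisher information are
$$
H_\nu(\mu)=\int\log\frac{\mu}{\nu}\,\mathrm d\mu,\qquad J_\nu(\mu)=\int\Big|\nabla\log\frac{\mu}{\nu}\Big|^2\mathrm d\mu .
$$
The measure $\nu$ satisfies a log-Sobolev inequality (LSI) with constant $c$ if $H_\nu(\mu)\le\frac c2J_\nu(\mu)$ for all $\mu$. Let $\gamma_\tau$ be the density of $\mathcal N(0,\tau I_d)$, and let $\mu P_\tau=\mu*\gamma_\tau$. For random vectors we write $\langle U,V\rangle=\mathbb E[U\cdot V]$ and $\|U\|^2=\mathbb E|U|^2$.

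We use three standard facts.

- **(F1)** If $\nu$ satisfies an LSI with constant $c$, then $\nu P_\tau$ satisfies one with constant $c+\tau$ (Chafaï, 2004).
- **(F2)** An LSI with constant $c$ implies the Poincaré inequality with constant $c$ (Bakry et al., 2014). In particular, $\|X-\mathbb EX\|^2\le cd$ for $X\sim\nu$.
- **(F3)** The map $(\mu,\nu)\mapsto H_\nu(\mu)$ is lower semicontinuous under weak convergence.

### 2.2 Proximal Sampling

Throughout, $\pi^X$ satisfies an LSI with constant $C$. Fix $h>0$ and set $\pi^Y=\pi^XP_h$. The forward step sends the current law $\rho^X_k$ to $\rho^Y_{k+1/2}=\rho^X_kP_h$. The ideal backward step moves a point $y$ to a sample from the density proportional to $\pi^X(x)\gamma_h(y-x)$.

The forward step is implemented exactly, and it satisfies the following known bound (Chen et al., 2022, Appendix A.4):
$$
H_{\pi^Y}(\rho P_h)\le \frac{H_{\pi^X}(\rho)}{1+h/C}.\tag{1}
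$$
We need (1) only to iterate the main result, not to prove it.

### 2.3 Connections to diffusion processes

For $0\le t\le h$, put $\nu_t=\pi^XP_{h-t}$ and $c_t=C+h-t$. By (F1), $\nu_t$ satisfies an LSI with constant $c_t$. For $t<h$ it is smooth and positive, with score $s_t=\nabla\log\nu_t$. The ideal backward step is the diffusion with drift $s_t$ and unit noise. We have
$$
\big(\partial_t+\tfrac12\Delta\big)\log\nu_t=-\tfrac12|s_t|^2,\qquad \nabla^2\log\nu_t\succeq-\frac{I_d}{h-t}.\tag{2}
$$
The identity is the heat equation $\partial_t\nu_t=-\frac12\Delta\nu_t$. The inequality holds because $\log\nu_t(x)+|x|^2/(2(h-t))$ is a log-Laplace transform and is therefore convex.

## 3 Approximate Proximal Sampling

Let $\eta=h/T$ and $t_\ell=(\ell-1)\eta$. The backward step analyzed by TN starts from $Z_0\sim\rho^Y_{k+1/2}$ and runs
$$
Z_{t_\ell+\tau}=Z_{t_\ell}+\tau b_\ell+B_{t_\ell+\tau}-B_{t_\ell},\qquad 0\le\tau\le\eta,\quad \ell=1,\dots,T.
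$$
Here $B$ is a Brownian motion and $b_\ell$ estimates $s_{t_\ell}(Z_{t_\ell})$. We write $\mu_t=\mathrm{law}(Z_t)$, so that $\rho^X_{k+1}=\mu_h$.

TN compute $b_\ell$ from $N$ interacting particles and $M$ Monte Carlo samples. We use only that the increments of $B$ after time $t_\ell$ are independent of $(Z_{t_\ell},b_\ell)$. Expectations include the randomness of the estimator. The *drift error* is
$$
e_t=b_\ell-s_t(Z_t)\quad(t_\ell\le t<t_{\ell+1}),\qquad \mathcal E=\sup_{0\le t<h}\|e_t\|^2 .
$$

## 4 Theoretical Analysis

We fix an outer iteration $k$ and defer the proofs of the lemmas to Appendix A. For $u\ge1$, define
$$
\alpha_u=2u^4C\big((1+h/C)^{1/(2u^2)}-1\big).
$$

**Lemma 1 (One-step bound with a general drift).** *Suppose that $H_{\pi^Y}(\rho^Y_{k+1/2})$, $\mathcal E$ and all $\|b_\ell\|$ are finite. Then, for $u\ge1$,*
$$
H_{\pi^X}(\rho^X_{k+1})\le\frac{H_{\pi^Y}(\rho^Y_{k+1/2})}{(1+h/C)^{1-1/(2u^2)}}+\alpha_u\,\mathcal E .
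$$

To bound $\mathcal E$ we adopt the hypotheses of TN, writing $L$ for their $L_{\nu,*}$.

**Assumption 1.** *For $\ell=1,\dots,T$:*

1. *The score $s_{t_\ell}$ is $L$-Lipschitz.*
2. *$\|s_t(Z_t)-s_{t_\ell}(Z_t)\|\le L_s(t-t_\ell)$ for $t_\ell\le t<t_{\ell+1}$.*
3. *$H_{\nu_{t_\ell}}(\mu_{t_\ell})\le\bar H$.*
4. *$\|b_\ell-s_{t_\ell}(Z_{t_\ell})\|\le\varepsilon$.*

In this notation, their discretization and estimation errors are
$$
\Lambda_1=4\eta^2L^4(C+h)\bar H+2\eta^2dL^3+\eta dL^2+\eta^2L_s^2,\qquad \Lambda_2=2\varepsilon^2 .
$$

**Lemma 2 (Drift error).** *Let $\kappa=\min\{1+\eta L,\,3\}$ and $a=\big(\eta^2L^3(4\bar H+2d)+\eta dL^2\big)^{1/2}$. Under Assumption 1, every $b_\ell$ is square integrable, and*
$$
\sqrt{\mathcal E}\le\kappa\varepsilon+a+\eta L_s,\qquad a^2+\eta^2L_s^2\le\Lambda_1 .
$$

The main result follows at once.

**Proposition 1 (Main one-step bound).** *Under Assumption 1, for all $h>0$, $T\ge1$ and $u\ge1$,*
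$$
H_{\pi^X}(\rho^X_{k+1})\le\frac{H_{\pi^Y}(\rho^Y_{k+1/2})}{(1+h/C)^{1-1/(2u^2)}}+K\alpha_u(\Lambda_1+\Lambda_2),\tag{3}
$$
*where $K=2+\kappa^2/2\le13/2$. With exact scores one may take $K=2$.*

*Proof.* By Lemma 2 and Cauchy–Schwarz,
$$
\mathcal E\le(\kappa^2/2+1+1)(2\varepsilon^2+a^2+\eta^2L_s^2)\le K(\Lambda_1+\Lambda_2).
$$
The term $\kappa^2/2$ can be dropped if $\varepsilon=0$. Now apply Lemma 1. ∎

Suppose that $\Lambda_1+\Lambda_2\le\Lambda$ at every outer iteration, and let $r=(1+h/C)^{2-1/(2u^2)}$. Alternating (1) and (3) gives
$$
H_{\pi^X}(\rho^X_k)\le r^{-k}H_{\pi^X}(\rho^X_0)+\frac{K\alpha_ur}{r-1}\,\Lambda .
$$
We thus recover the rate, the iteration complexity and the order of admissible error found by TN. Their estimate $\Lambda_2=O(1/N+1/M)$ is a separate statement under further assumptions, and we do not revisit it.

**Remark (The factor $K$).** TN state (3) with $K=1$, but their proof does not give this value, for three reasons.

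- The proof of their Corollary 1 bounds a square $|p+q|^2$ by $|p|^2+|q|^2$.
- Their Appendix A.4 doubles the discretization term, and this factor is absent from the statement.
- They compute the displacement $Z_t-Z_{t_\ell}$ with the exact score, although the particle moves with the estimate.

Repairing these steps by the triangle inequality yields $\sqrt{\mathcal E}\le(1+\eta L)\varepsilon+\sqrt{2\Lambda_1}$, which Lemma 2 matches or improves. In Appendix A.4 we show that the unrepaired estimate $\mathcal E\le\Lambda_1+\Lambda_2$ is false. We also show that (3) nevertheless holds with $K=1$ when $T\ge2$ and $\eta L\le1/50$. Outside this range we neither prove nor refute the value $K=1$.

## 5 Connections to Other Analyses

The closest earlier work is TN. We take from it the statement, the parameter $u$, the weights $c_t^{-1+1/(2u^2)}$ and the splitting of the drift error. The interpolation method was applied earlier to reverse diffusions under an LSI by Lee et al. (2022) and by Yang and Wibisono (2022). These proofs all differentiate a divergence in time. Reeves and Pfister (2025) give an elementary discrete-time analysis of diffusion sampling. They bound the KL divergence in the opposite direction and do not treat contraction under an LSI.

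The tools behind Lemma 3 are classical. Auxiliary backward kernels are standard in annealed importance sampling (Neal, 2001; Doucet et al., 2022). Testing against shifted Gaussians is the mechanism of the reversed log-Sobolev inequality (see Chafaï, 2001). Comparing the forward and backward descriptions of a diffusion through entropy goes back to Föllmer (1985). Our observation is that this comparison produces the Fisher information at the *end* of an Euler step, where the LSI applies directly.

Identity (6) below is the usual Girsanov computation. The moment bound (8) also follows from the known sub-Gaussianity of the score (see Altschuler and Chewi, 2024), and we claim no novelty for its statement. The equation for the score used in Appendix A.4 is the one exploited by Conforti et al. (2023).

## 6 Conclusion

We have derived the convergence of diffusion-based proximal sampling from one entropy inequality for a Gaussian step. The same inequality provides the contraction and the moment estimate, for exact and estimated scores alike. Whether the factor $K$ can be removed for coarse discretizations remains open.

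## A Proofs and Technical Details

### A.1 Derivation of the Entropy Inequality

A *Gaussian step* of length $\tau>0$ is a random vector
$$
X=Y+\tau b+\sqrt\tau\,\xi,
$$
where $Y\sim\mu$, $\|b\|<\infty$, and $\xi\sim\mathcal N(0,I_d)$ is independent of $(Y,b)$. Its density $\mu'(x)=\mathbb E\,\gamma_\tau(x-Y-\tau b)$ is smooth and positive. Differentiating under the expectation gives Tweedie's formula
$$
\nabla\log\mu'(X)=-\mathbb E[\xi\mid X]/\sqrt\tau.\tag{4}
$$
In particular, this vector is square integrable.

**Lemma 3.** *Let $\nu,\nu'$ be positive probability densities. Suppose that $H_\nu(\mu)<\infty$ and that $D=\log\nu(Y)-\log\nu'(X)$ has an integrable positive part. Then, for every square-integrable $W=w(X)$,*
$$
H_{\nu'}(\mu')\le H_\nu(\mu)+\mathbb ED+\frac\tau2\|b+W\|^2-\tau\big\langle W,\nabla\log\mu'(X)\big\rangle.\tag{5}
$$

*Proof.* We compare the step with the backward guess $Y\sim\mathcal N(X+\tau W,\tau I_d)$ through the ratio
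$$
R=\frac{\mu'(X)\,\gamma_\tau(Y-X-\tau W)}{\mu(Y)\,\gamma_\tau(X-Y-\tau b)} .
$$
The Gaussian factor in the denominator is the density of $X$ given $(Y,b)$. Integrating first over $X$ and then over $Y$ therefore cancels the denominator:
$$
\mathbb ER\le\iint\mu'(x)\,\gamma_\tau\big(y-x-\tau w(x)\big)\,\mathrm dy\,\mathrm dx=1 .
$$
Jensen's inequality gives $\mathbb E\log R\le0$. Expanding the two Gaussian exponents, we find
$$
\log\frac{\mu'}{\nu'}(X)=\log R+\log\frac\mu\nu(Y)+D+\frac\tau2|b+W|^2+\sqrt\tau\,\xi\cdot(b+W).
$$
Every term on the right has an integrable positive part. Take expectations, and use $\langle\xi,b\rangle=0$ and (4). ∎

### A.2 Analysis for the Contraction

*Proof of Lemma 1.* Put $\delta=1/(2u^2)$, $\lambda=1-\delta$ and $H_t=H_{\nu_t}(\mu_t)$. Fix $\ell$ with $H_{t_\ell}<\infty$. Write $b=b_\ell$, and let $t=t_\ell+\tau$ with $0<\tau<\eta$. We apply Lemma 3 to $Y=Z_{t_\ell}$ and $X=Z_t$, with $\nu=\nu_{t_\ell}$ and $\nu'=\nu_t$.

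By Itô's formula and (2), the process $\log\nu_v(Z_v)$, $t_\ell\le v\le t$, has drift
$$
b\cdot s_v(Z_v)-\tfrac12|s_v(Z_v)|^2=\tfrac12\big(|b|^2-|e_v|^2\big).
$$
Its stochastic integral is a martingale, since the integrand $s_v(Z_v)=b-e_v$ is bounded in $L^2$. Hence $D$ is integrable, and
$$
\mathbb ED=\frac12\int_{t_\ell}^t\big(\|e_v\|^2-\|b\|^2\big)\,\mathrm dv\le\frac\tau2\big(\mathcal E-\|b\|^2\big).\tag{6}
$$

Let $V=\nabla\log(\mu_t/\nu_t)(Z_t)$, so that $\nabla\log\mu_t(Z_t)=V+b-e_t$. By (4), $V$ is square integrable. Choose $W=\lambda V$ in (5). The terms containing $b$ cancel, leaving
$$
H_t\le H_{t_\ell}+\frac\tau2\Big(\mathcal E+2\lambda\langle V,e_t\rangle-\lambda(1+\delta)\|V\|^2\Big)
\le H_{t_\ell}+u^2\tau\mathcal E-\frac{\lambda\tau}2\|V\|^2 .
$$
The second inequality uses $2\langle V,e_t\rangle\le\delta\|V\|^2+\mathcal E/\delta$ and $1+\lambda/\delta=2u^2$.

The LSI gives $\|V\|^2=J_{\nu_t}(\mu_t)\ge2H_t/c_t$. Bernoulli's inequality gives $1+\lambda\tau/c_t\ge(1+\tau/c_t)^\lambda=(c_{t_\ell}/c_t)^\lambda$. Therefore
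$$
c_t^{-\lambda}H_t\le c_{t_\ell}^{-\lambda}H_{t_\ell}+u^2\mathcal E\,\tau\,c_{t_\ell}^{-\lambda}.\tag{7}
$$
By (F3), this extends to $\tau=\eta$. By induction, it then holds for every $\ell$.

Sum (7) over $\ell$ and multiply by $C^\lambda$. Since $c_t^{-\lambda}$ increases with $t$,
$$
H_h\le\frac{H_0}{(1+h/C)^\lambda}+\mathcal E\,u^2C^\lambda\int_0^hc_t^{-\lambda}\,\mathrm dt .
$$
The coefficient of $\mathcal E$ equals $2u^4C^\lambda\big((C+h)^\delta-C^\delta\big)=\alpha_u$. ∎

### A.3 Analysis for Discretization and Score Estimation Errors

A step along the score lowers the KL divergence in proportion to the second moment of the score, up to a dimensional term. The divergence cannot become negative, so this moment must be bounded.

**Lemma 4.** *Let $\nu$ be a smooth positive density with $\nabla^2\log\nu\succeq-\beta I_d$, where $\beta>0$, and let $s=\nabla\log\nu$. If $Y\sim\mu$ and $H_\nu(\mu)<\infty$, then*
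$$
\|s(Y)\|^2\le\beta\big(4H_\nu(\mu)+2d\big).\tag{8}
$$
*Moreover, every Gaussian step of length $\tau\le1/\beta$ satisfies*
$$
H_\nu(\mu')\le H_\nu(\mu)+\tau\langle b,\,b-s(Y)\rangle+d/2.\tag{9}
$$

*Proof.* Suppose first that $\|s(Y)\|<\infty$, and take $\nu'=\nu$. Taylor's formula gives $D\le-s(Y)\cdot(X-Y)+|X-Y|^2/(2\tau)$, whence
$$
\mathbb ED\le-\tau\langle b,s(Y)\rangle+\frac\tau2\|b\|^2+\frac d2 .
$$
Thus (9) follows from (5) with $W=0$. Taking $b=s(Y)/2$ and $\tau=1/\beta$ in (9), and using $H_\nu(\mu')\ge0$, gives (8).

For general $\mu$, apply (8) to $\mu$ conditioned on the ball of radius $n$, and let $n\to\infty$. The divergences tend to $H_\nu(\mu)$ by dominated convergence. Hence $\|s(Y)\|<\infty$, and the first case applies. ∎

*Proof of Lemma 2.* Fix $t=t_\ell+\tau$ with $0<\tau<\eta$, the case $\tau=0$ being immediate. Write $Y=Z_{t_\ell}$, $X=Z_t$, $s=s_{t_\ell}$ and $b=b_\ell$. By Assumption 1 and (2), Lemma 4 applies to $\nu_{t_\ell}$ with $\beta=\min\{L,1/\eta\}$. Setting $\sigma^2=\beta(4\bar H+2d)$, we get
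$$
\|s(Y)\|\le\sigma,\qquad\|b\|\le\sigma+\varepsilon .
$$
Since $\|e_t\|\le\|b-s(X)\|+\tau L_s$, it suffices to prove $\|b-s(X)\|\le\kappa\varepsilon+a$.

*Case $\eta L\le2$.* We have $\|X-Y\|\le\tau\varepsilon+\|\tau s(Y)+\sqrt\tau\,\xi\|\le\tau\varepsilon+\sqrt{\tau^2\sigma^2+\tau d}$. Therefore
$$
\|b-s(X)\|\le\varepsilon+L\|X-Y\|\le(1+\eta L)\varepsilon+a\sqrt{\tau/\eta}.\tag{10}
$$

*Case $\eta L>2$.* Here $\beta=1/\eta$. By (9), $H_{\nu_{t_\ell}}(\mu_t)\le\bar H+\eta(\sigma+\varepsilon)\varepsilon+d/2$. Applying (8) to $X$ then gives $\|s(X)\|^2\le(\sigma+2\varepsilon)^2+2d/\eta$. Hence
$$
\|b-s(X)\|\le\|b\|+\|s(X)\|\le3\varepsilon+2\sigma+\sqrt{2d/\eta}\le3\varepsilon+a .
$$
The last step holds because $(2\sigma+\sqrt{2d/\eta})^2\le8\sigma^2+4d/\eta\le(\eta L)^3\sigma^2+(\eta L)^2d/\eta=a^2$.

It remains to compare $a$ with $\Lambda_1$. Let $U\sim\nu_{t_T}=\pi^XP_\eta$ have mean $m$. By (4), the Lipschitz bound and (F2),
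$$
d=-\big\langle U-m,\;s_{t_T}(U)-s_{t_T}(m)\big\rangle\le L\|U-m\|^2\le L(C+\eta)\,d.\tag{11}
$$
Thus $L^3\le L^4(C+h)$, and so $a^2+\eta^2L_s^2\le\Lambda_1$. ∎

This completes the proof of Proposition 1.

### A.4 Supplement on the Factor $K$

This subsection justifies the Remark in Section 4. It is not used in the proof of Proposition 1.

**The estimate $\mathcal E\le\Lambda_1+\Lambda_2$ can fail.** Take $d=T=h=C=1$, $\pi^X=\mathcal N(0,1)$, $Z_0\sim\mathcal N(0,2)$ and $b_1=s_0(Z_0)+m$, where $m$ is a large constant. Then $s_t(x)=-x/(2-t)$ and $e_t=(2m+B_t)/(2-t)$, so $\mathcal E=4m^2+1$.

Assumption 1 holds with $L=1/2$, $\varepsilon=m$, $L_s^2=m^2/4+O(1)$ and $\bar H=m^2/2+O(1)$. This $\bar H$ even bounds the divergence at all times in $[0,h]$. However, $\Lambda_1+\Lambda_2=\frac52m^2+O(1)$.

**Proposition 2.** *Under Assumption 1, if $T\ge2$ and $\eta L\le1/50$, then (3) holds with $K=1$.*

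*Proof.* The derivation of (7) applies between any two times in the same substep, with $\mathcal E$ replaced by the supremum of $\|e_t\|^2$ between them. Let $g(t)\ge\|e_t\|^2$ be piecewise continuous. Refining the partition shows that, in Lemma 1, $\mathcal E$ may be replaced by the mean of $g$ over $[0,h]$ with weight $c_t^{-\lambda}$. We construct $g$ so that this mean is at most $\Lambda=\Lambda_1+\Lambda_2$.

*The last substep.* By (10) and Cauchy–Schwarz, we may take
$$
g(t_T+\tau)=\Big(\frac{(1+\eta L)^2}2+\frac\tau\eta+\frac{\tau^2}{\eta^2}\Big)\Lambda .
$$
Its unweighted mean is at most $1.36\,\Lambda$.

*Earlier substeps.* Here $\nu_t=\nu_{t_{\ell+1}}P_v$ with $0<v\le\eta$. We have $\nabla s_t(y)=\Sigma/v^2-I_d/v$, where $\Sigma$ is the covariance of the density proportional to $\nu_{t_{\ell+1}}(x)\gamma_v(y-x)$. The potential of this density has Hessian between $(1/v-L)I_d$ and $(1/v+L)I_d$. The Cramér–Rao and Brascamp–Lieb inequalities therefore give
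$$
(1/v+L)^{-1}I_d\preceq\Sigma\preceq(1/v-L)^{-1}I_d .
$$
Hence $s_t$ is Lipschitz with constant $L'=L/(1-\eta L)$.

Itô's formula and the gradient of the identity in (2) yield $\mathrm de_t=-\nabla s_t(Z_t)(e_t\,\mathrm dt+\mathrm dB_t)$. Thus $\frac{\mathrm d}{\mathrm dt}\|e_t\|^2\le2L'\|e_t\|^2+dL'^2$, and we may take
$$
g(t_\ell+\tau)=\exp(2\eta L')\,(\varepsilon^2+\tau dL'^2).
$$
Its unweighted mean is at most $\frac12\exp(2/49)(50/49)^2\Lambda\le0.55\,\Lambda$.

*The weights.* By (11), $C\ge49\eta$. The weight $c_t^{-\lambda}$ therefore varies by a factor of at most $51/49$ over any two consecutive substeps. The weighted mean of $g$ over the last two substeps is at most
$$
\frac{51}{49}\cdot\frac{0.55+1.36}{2}\,\Lambda\le\Lambda .
$$
Over each earlier substep it is at most $\frac{51}{49}\cdot0.55\,\Lambda\le\Lambda$. ∎
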